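# Stability of implicit discrete-time sliding mode controllers with a P-matrix: three inputs versus four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit sliding mode controller of Huber, Acary and Brogliato is well posed when its decoupling matrix is a P-matrix. Its stability was proved for positive-definite matrices. The gap between these two hypotheses is studied, for small timesteps. With at most three inputs, every P-matrix which is stabilizing in continuous time yields finite-time convergence in discrete time, and these matrices are characterized explicitly. With four inputs or more this is false: on an open set of such matrices, the nominal closed loop chatters forever from suitable initial states. With ten inputs or more, permanent chattering can occur, as the timestep tends to zero, from every initial state outside an arbitrarily thin cone.

## 1 Introduction

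The implicit discretization of the sign multifunction was proposed in [1, 2] to suppress numerical chattering. It has since been applied to many controllers, see the tutorial [3]. In [4] it is combined with an exact discrete equivalent control. Two hypotheses on the sampled decoupling matrix $CB^*$ appear there. The input is uniquely defined for all states if and only if $CB^*$ is a P-matrix [4, Lemma 4]. The sliding surface is reached in finite time if $CB^*$ is positive-definite [4, Proposition 1].

In continuous time, positive-definiteness can be relaxed to diagonal stability [5], and the associated weighted $\ell_1$ Lyapunov function is still used in multi-input designs [6]. Lyapunov functions with convex sublevel sets carry over to the implicit scheme [7, 8], but they have to be found for each system. Homogeneity alone gives convergence to a neighbourhood of the origin [9]. The closest negative result that we know of concerns the twisting algorithm, whose direct implicit discretization does not in general reach the origin [10]. That controller has relative degree two, and is outside the setting of [4].

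The best conceivable extension of [4] is therefore the following: *if $CB$ is a P-matrix and the continuous-time loop is stable, then the implicit controller is free of chattering for small timesteps.* We prove that this holds exactly up to three inputs.

A scalar example shows what can go wrong. Let $\dot e\in-1-a\operatorname{Sgn}(e)$ with $0<a<1$. Every solution crosses $0$ without stopping. However, the implicit step of length $1$ from any $e\in[1-a,1+a]$ ends exactly at $0$. A second relay, with its threshold just below $0$, then switches one step later. The implicit method can thus create a delay. We show that it takes four inputs for a well-posed nominal loop to be destabilized.

The plant is
$$\dot x=Ax+B(u^{eq}+u^s+\xi),\qquad \sigma=Cx\in\mathbb R^p,\qquad u^s\in-\alpha\operatorname{Sgn}(\sigma),\tag{1}$$
with $\alpha>0$ and $u^{eq}=-(CB)^{-1}CAx$. It is *nominal* if $\xi=0$.

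Section 2 presents the closed loops, and Section 3 a structure result for P-matrices. Section 4 contains the positive results for $p\le3$ (Propositions 1 and 2). Section 5 gives the counterexample for $p\geq4$ (Proposition 3). Its initial states are of the order of the timestep, and Section 6 removes this restriction for $p\ge10$ (Proposition 4).

**Notations.** $\operatorname{Sgn}$ acts componentwise, with $\operatorname{Sgn}(0)=[-1,1]$, while $\operatorname{sgn}(0)=0$. The maximum norm and its induced matrix norm are written $\|\cdot\|$. The entries of $M$ and $M^{-1}$ are $m_{ij}$ and $n_{ij}$. When $p=3$, indices are taken modulo 3.

**Definition 1.** $M$ is a *P-matrix* if for every $z\ne0$ there is $i$ with $z_i(Mz)_i>0$. Equivalently, all its principal minors are positive [11].

## 2 The continuous-time and discrete-time closed loops

Let $h$ be the timestep, $t_k=kh$ and $B^*=\int_0^he^{A\tau}B\,d\tau$. The controller of [4] leads to
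$$\tilde\sigma_{k+1}=\bar\sigma_k+CB^*\bar u^s_k,\qquad \bar u^s_k\in-\alpha\operatorname{Sgn}(\tilde\sigma_{k+1}),\qquad\bar\sigma_{k+1}=\tilde\sigma_{k+1}+Cp_k,\tag{2}$$
where $p_k=\int_{t_k}^{t_{k+1}}e^{A(t_{k+1}-\tau)}B\xi(\tau)\,d\tau$. The loop is in the *discrete-time sliding phase* when $\|\bar u^s_k\|<\alpha$.

After rescaling time, the nominal continuous-time loop is
$$\dot\sigma\in-M\operatorname{Sgn}(\sigma),\tag{3}$$
with $M=CB$. With $\sigma_k=\bar\sigma_k/(\alpha h)$, the nominal version of (2) is
$$\sigma_{k+1}=\sigma_k-Ms_{k+1},\qquad s_{k+1}\in\operatorname{Sgn}(\sigma_{k+1}),\tag{4}$$
with $M=CB^*/h=CB+\mathcal O(h)$.

Three operations on $M$ amount to a change of coordinates in (3) and (4): multiplying a row by a positive number, permuting the indices, and changing the sign of a row and of the matching column. We call them *normalizations*.

**Definition 2.** $M$ is *stable* if every solution of (3) tends to $0$. A solution of (4) *chatters* if $\sigma_k\neq0$ for all $k$.

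The next lemma is a standard consequence of homogeneity [9, 12].

**Lemma 1.** *Let $M$ be stable. There is $K$ such that the following holds for all matrices close enough to $M$. The solutions of (3) satisfy $\|\sigma(t)\|\le K\|\sigma(0)\|$ and vanish for $t\ge K\|\sigma(0)\|$. The solutions of (4) satisfy $\|\sigma_k\|\le K$ for $k\ge K\|\sigma_0\|$.*

*Proof.* The map $\operatorname{Sgn}$ is bounded, with closed graph and convex values. Take trajectories starting in the unit ball, for matrices tending to $M$. They may be solutions of (3), or interpolated implicit iterates with steps tending to $0$. A subsequence converges, uniformly on compact intervals, to a solution of (3) for $M$.

Hence there is $T$ such that, for close matrices and small steps, each such trajectory has norm less than $1/2$ at some (sampling) time in $[1,T]$. By scaling, a trajectory starting in the ball of radius $r$ is in the ball of radius $r/2$ at some time in $[r,rT]$. This holds for all $r>0$ in (3) and for all large $r$ in (4). Since the speed is bounded, iterating gives the result. ∎

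In particular, stable matrices form an open set, and stability means global finite-time stability.

**Lemma 2.** *Let $CB$ be a stable P-matrix. There is $c>0$ such that, for small $h$, every chattering solution of the nominal loop satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t_k\le T}\|\bar u^s_{k+1}-\bar u^s_k\|\ge \frac{c\alpha}h .$$

*Proof.* We have $\|s_k\|=1$ for all $k\geq1$. By (4) and Lemma 1, sums of consecutive $s_k$ are eventually bounded by a constant $K'$. On a block of $\lceil2K'\rceil$ steps the mean of $s_k$ has norm at most $1/2$. The variation on this block is therefore at least $1/2$. ∎

**Definition 3.** A norm $V$ is a *Lyapunov norm* for $M$ if there is $\gamma>0$ such that
$$V(\sigma+tMs)\ge V(\sigma)+\gamma t\qquad\text{for all }\sigma\ne0,\ s\in\operatorname{Sgn}(\sigma),\ t\ge0.$$

Taking left derivatives along (3) gives $\dot V\le-\gamma$ almost everywhere outside the origin. A matrix with a Lyapunov norm is thus stable.

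From now on we write $v=Ms$. Let $\mathcal S$ be the set of nonzero $s\in[-1,1]^p$ such that $v_i=0$ whenever $|s_i|<1$. For a P-matrix this set is finite, and each of its elements has a component equal to $\pm1$.

**Lemma 3.** *Let $M$ be a P-matrix, $d_i>0$ and $c\in\mathbb R^p$. Put $\theta=\operatorname{sgn}(c^TM^{-1}\sigma)$. Suppose that*
$$\sum_i d_is_iv_i+\theta\,c^Ts>0\qquad\text{for all }\sigma\ne0,\ s\in\mathcal S\cap\operatorname{Sgn}(\sigma).$$
*Then $V(\sigma)=\sum_id_i|\sigma_i|+|c^TM^{-1}\sigma|$ is a Lyapunov norm.*

*Proof.* Fix $\sigma\ne0$. Let $\varphi_i=s_iv_i$ if $|s_i|=1$, and $\varphi_i=|v_i|$ otherwise. The derivative of $V$ at $\sigma$ in the direction $Ms$ is at least $F(s)=\sum d_i\varphi_i+\theta c^Ts$. The function $F$ is lower semicontinuous on $\operatorname{Sgn}(\sigma)$.

Choose a minimizer for which $J=\{i:|s_i|<1\}$ is smallest, and then $J_0=\{i\in J:v_i=0\}$ is largest. If $J_0\ne J$, some nonzero direction supported on $J$ keeps $v_i=0$ for $i\in J_0$. Along it $F$ is locally affine, hence constant. Moving until $J$ shrinks or $J_0$ grows contradicts our choice.

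The minimum is thus attained on $\mathcal S$. As $\sigma$ varies it takes finitely many positive values, and the convexity of $V$ concludes. ∎

## 3 Structure of P-matrices of order three

We use the separation theorem in the following form.

**(S)** If a compact convex set in $\mathbb R^r$ contains no componentwise nonpositive vector, then some linear form with positive coefficients is positive on it.

**Definition 4.** An *obstruction* for $M$ is a family $\mathbf s_1,\dots,\mathbf s_p$ of vectors in a Euclidean space, not all zero, such that $\mathbf v_i=\sum_jm_{ij}\mathbf s_j$ satisfies $\langle\mathbf s_i,\mathbf v_i\rangle\le0$ for all $i$.

If there is no obstruction, apply (S) to the vectors $(\langle\mathbf s_i,\mathbf v_i\rangle)_i$ given by Gram matrices of trace 1. We get $d_i>0$ such that the quadratic form $\sum d_is_iv_i$ is positive-definite. This is the duality for diagonal stability of [13].

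The *exchange* of $M$ at index $k$ is the matrix obtained by swapping $z_k$ and $\sigma_k$ in the relation $\sigma=Mz$, that is, a principal pivot [11]. It preserves the P-property. It also preserves obstructions, with $\mathbf s_k$ and $\mathbf v_k$ swapped.

**Definition 5.** A P-matrix of order 3 is *cyclic* if $m_{i,i-1}>0$ and $n_{i,i+1}>0$ for all $i$, and every obstruction satisfies
$$\langle\mathbf s_i,\mathbf s_{i+1}\rangle<0,\qquad\langle\mathbf v_i,\mathbf s_{i+1}\rangle<0,\qquad\langle\mathbf v_i,\mathbf v_{i+1}\rangle<0\qquad\text{for all }i.\tag{5}$$

**Lemma 4.** *Let $M$ be a P-matrix of order $p\le3$ having an obstruction. Then $p=3$. For $i\neq j$, the product $\langle\mathbf s_i,\mathbf s_j\rangle$ is nonzero and has the same sign for all obstructions. After a permutation and sign changes, either $M$ or its exchange at index 2 is cyclic.*

*Proof.* By Definition 1, no obstruction spans a line. If $p=3$, project one vector $\mathbf s_k$ on the span of the other two, which cannot both vanish. This does not increase $\langle\mathbf s_k,\mathbf v_k\rangle$, and leaves the other two products unchanged. Hence some obstruction spans a plane.

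Let $\mathbf e(\theta)$ be the unit vector of angle $\theta$ in this plane, and $z_i(\theta)=\langle\mathbf s_i,\mathbf e(\theta)\rangle$. Then $z\neq0$ and $(Mz)_i=\langle\mathbf v_i,\mathbf e(\theta)\rangle$. The set where $z_i(Mz)_i>0$ is an open arc of $\mathbb R/\pi\mathbb Z$, of length at most $\pi/2$. By Definition 1 these arcs cover the circle. No two of them can do so, and thus $p=3$. After a permutation they lift to intervals $(a_i,b_i)$, $i\in\mathbb Z$, with
$$a_{i+3}=a_i+\pi,\qquad b_{i+3}=b_i+\pi,\qquad a_i<a_{i+1}<b_i\le a_{i+2}<b_{i+1}.$$
The bound on the lengths gives
$$a_{i+1}-a_i,\ \ b_i-a_{i+1},\ \ b_{i+1}-b_i\in(0,\pi/2),\qquad b_{i+1}-a_i\in(\pi/2,\pi].\tag{6}$$

The endpoints of the $i$th arc are the directions orthogonal to $\mathbf s_i$ and $\mathbf v_i$. By (6), neither $\mathbf s_i$ nor $\mathbf v_i$ is orthogonal to $\mathbf s_j$ or $\mathbf v_j$ for $j\ne i$. This extends to nonplanar obstructions. Indeed, after exchanges a vanishing product reads $\langle\mathbf s_i,\mathbf s_j\rangle=0$, and projecting the third vector preserves it. These products are linear in the Gram matrix, and the Gram matrices of obstructions form a convex set. Their signs are therefore constant.

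Reflecting the plane swaps left and right endpoints. So we may suppose that $\mathbf s_i\perp\mathbf e(b_i)$ for at least two indices, labelled 1 and 3. After an exchange at index 2 if necessary, this holds for all three. Sign changes then give
$$z_i=(-1)^i|\mathbf s_i|\sin(b_i-\theta),\qquad (Mz)_i=(-1)^i|\mathbf v_i|\sin(\theta-a_i).$$
The products in (5) are positive multiples of $-\cos(b_{i+1}-b_i)$, $\cos(b_{i+1}-a_i)$ and $-\cos(a_{i+1}-a_i)$. They are negative by (6).

The angle $\theta=b_{i+1}$ is outside the $i$th arc, and there $z_{i+1}=0$ and $z_iz_{i-1}<0$. Thus $m_{ii}z_i^2+m_{i,i-1}z_iz_{i-1}\le0$, which forces $m_{i,i-1}>0$. The same argument for $M^{-1}$ at $\theta=a_{i-1}$ gives $n_{i,i+1}>0$. ∎

## 4 Stability properties with at most three inputs

### 4.1 Continuous-time case

Let $M$ be a P-matrix of order 3, normalized to have unit diagonal. We write
$$v_i=s_i+f_is_{i-1}+\beta_is_{i+1}.$$

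**Lemma 5.** *If $|f_k|+|\beta_k|\le1$ for some $k$, then $M$ has a Lyapunov norm.*

*Proof.* On $\mathcal S$ we have $s_kv_k\ge0$, with equality only if $v_k=0$. When $v_k=0$, the other components $(v_i,v_j)$ are the image of $(s_i,s_j)\neq0$ by a Schur complement. This is a P-matrix of order 2, so it has no obstruction. Hence $d_is_iv_i+d_js_jv_j>0$ on these vectors for suitable $d_i,d_j>0$. Apply Lemma 3 with $c=0$ and $d_k$ large. ∎

In the next two lemmas we suppose that
$$|f_i|+|\beta_i|>1\qquad\text{for all }i.\tag{7}$$

**Lemma 6.** *If (7) holds and the exchange $M'$ of $M$ at index 2 is cyclic, then $M$ has a Lyapunov norm.*

*Proof.* The six entries which are positive by Definition 5 are
$$m'_{21}=-m_{21},\qquad m'_{32}=m_{32},\qquad m'_{13}=-n_{13}\det M,$$
$$n'_{12}=\frac{n_{12}}{n_{22}},\qquad n'_{23}=-\frac{n_{23}}{n_{22}},\qquad n'_{31}=-\frac{m_{31}}{1-m_{13}m_{31}}.$$
By (5) for $M'$, in every obstruction for $M$ the vector $\mathbf s_3$ has a negative product with each of $\mathbf s_1$, $\mathbf s_2$ and $\mathbf v_2$.

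Let $c=(1,1,\max(m_{23},0))^T$. If $m_{23}\le0$, then $c^Ts=s_1+s_2$ and $n_{21}=(m_{23}m_{31}-m_{21})/\det M>0$. If $m_{23}>0$, then $c^Ts=(1-m_{21})s_1+v_2$. In both cases the row $c^TM^{-1}$ has the strict signs $(+,+,-)$, and every obstruction satisfies $\langle\mathbf s_3,\sum c_j\mathbf s_j\rangle<0$. By (S) there are $d_i,\kappa>0$ such that
$$\sum_id_is_iv_i-\kappa s_3\,c^Ts$$
is positive-definite. To apply Lemma 3 with $\kappa c$, it suffices to show that $(s_3+\theta)\,c^Ts\ge0$ for $\sigma\ne0$ and $s\in\mathcal S\cap\operatorname{Sgn}(\sigma)$. Up to a global sign there are three cases.

- *$s_3=-1$.* There is nothing to prove if $\theta=1$. Otherwise, since $\sigma_3\le0$, the signs of $c^TM^{-1}$ force $\sigma_1<0$ or $\sigma_2<0$. Then $s_1+s_2\le0$ and $c^Ts\le0$.
- *$|s_3|<1$ and only one component $s_i$ equals $\pm1$.* Both $\sigma$ and $v$ are supported on the index $i$, and they have the same sign by Definition 1. Hence $\theta=\pm1$ is the sign of $c^Ts=c^TM^{-1}v$.
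- *$|s_3|<1$ and $s_1=|s_2|=1$.* Here $s_3=|m_{31}|-m_{32}s_2$, so (7) forces $s_2=1$. Then $\theta=1$. Moreover $c^Ts\ge2-c_3m_{32}>0$, since $m_{23}m_{32}<1$. ∎

The remaining case involves the following condition.

**(H)** One has $f_i-\beta_i>1$ for all $i$, and there are $y_1,y_2,y_3>0$ with $f_iy_i+\beta_iy_{i+1}\ge y_1+y_2+y_3$ for all $i$.

**Lemma 7.** *If (7) holds and $M$ is cyclic and has no Lyapunov norm, then (H) holds.*

*Proof.* Let $\mathcal S'$ consist of the elements of $\mathcal S$ with at least two components equal to $\pm1$. On $\mathcal S\setminus\mathcal S'$ the sum $\sum d_is_iv_i$ is positive for all $d_i>0$. By Lemma 3 and (S), there is therefore a probability on $\mathcal S'$ with $\mathbb E[s_iv_i]\le0$ for all $i$. The random variables $s_i$ form an obstruction, so they satisfy (5).

Suppose that $f_i-\beta_i\le1$ for some $i$. Since $f_i>0$, (7) gives $\beta_i>0$. We have $\mathbb E[v_i(s_i+s_{i+1})]<0$, so some $s\in\mathcal S'$ has $s_i=1$, $v_i<0$ and $s_{i+1}>-1$. The value $s_{i+1}=1$ would give $v_i\ge1-f_i+\beta_i\ge0$. Hence $|s_{i+1}|<1$, $s_{i-1}=\pm1$, and
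$$s_{i+1}=-f_{i+1}-\beta_{i+1}s_{i-1},\qquad v_i=(1-\beta_if_{i+1})+(f_i-\beta_i\beta_{i+1})s_{i-1}.$$
The first relation and (7) give $\beta_{i+1}s_{i-1}<0$. The term $1-\beta_if_{i+1}$ is a principal minor, so $s_{i-1}=1$ would give $v_i>0$. Thus $s_{i-1}=-1$, $\beta_{i+1}>0$ and $|f_{i+1}-\beta_{i+1}|<1$.

The argument now applies to $i+1$, and so to every index. For each $i$, the numbers $1,f_i,\beta_i$ then satisfy the strict triangle inequalities. It follows that $v_1v_2\ge0$ on $\mathcal S'$:

- If $s\in\{\pm1\}^3$, every $v_i$ has the sign of the majority of the components of $s$.
- If $|s_1|<1$ or $|s_2|<1$, the product vanishes.
- If $|s_3|<1$, then $s_1=-s_2$ by (7). Up to sign, $s$ is the vector found above for $i=2$, with $s_1=-1$, $s_2=1$, $v_2<0$ and $v_3=0$. Definition 1 gives $s_1v_1>0$, so $v_1<0$.

This contradicts $\mathbb E[v_1v_2]<0$. Therefore $f_i-\beta_i>1$ for all $i$.

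Consequently, on $\mathcal S'$, $|s_i|<1$ implies $s_{i-1}=s_{i+1}$. So $(s_i+s_{i-1})(s_i+s_{i+1})\ge0$ on all of $\mathcal S'$. Put $y_i=-\mathbb E[s_is_{i-1}]>0$. Taking expectations and using $\mathbb E[s_iv_i]\le0$, we get
$$y_1+y_2+y_3\le\mathbb E[s_i^2]\le f_iy_i+\beta_iy_{i+1}.\qquad∎$$

**Lemma 8.** *If (H) holds, then $M$ is not stable.*

*Proof.* Put $l_i=f_i-\beta_i-1>0$, $r_i=l_i+2$ and $q_i=f_i+\beta_i-1$. Let $s^j\in\{\pm1\}^3$ have its only negative component at index $j+1$. Define the matrix $T$ by
$$(T\tau)_i=\sum_j\tau_j\,s^j_i(Ms^j)_i=r_i\tau_i-q_i\tau_{i-1}-l_i\tau_{i-2}.$$
For $\tau^*_i=(y_{i-1}+y_{i+1})/2$ we find $(T\tau^*)_i=y_1+y_2+y_3-f_iy_i-\beta_iy_{i+1}\le0$.

Any nonzero $\tau\ge0$ with $T\tau\le0$ gives an obstruction $\mathbf s_i=(\sqrt{\tau_j}\,s_i^j)_j$, with $\langle\mathbf s_i,\mathbf s_{i-1}\rangle=\tau_i-\tau_{i-1}-\tau_{i+1}$. For $\tau^*$ this product is $-y_i$. By Lemma 4 it is always negative, which implies $\tau>0$. So the convex cone $\{T\tau\le0\}$ meets the boundary of the positive orthant only at $0$.

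We claim that there are $\lambda\ge1$ and $w>0$ with
$$Tw+E_\lambda w=0,\qquad (E_\lambda w)_i=(\lambda-1)r_iw_i+(1-\lambda^{-1})l_iw_{i-2}.$$
If $T$ is singular, a line through $\tau^*$ in a direction of $\ker T$ meets that boundary, necessarily at $0$. Then $T\tau^*=0$ and $\lambda=1$ works. If $T$ is nonsingular, the cone without its apex is convex, so it lies in the open orthant. Hence $-T^{-1}$ has positive entries. The Perron root of $-T^{-1}E_\lambda$ goes continuously from $0$ to $\infty$ on $\lambda\geq1$, and it takes the value 1.

The durations $\tau_n=\lambda^nw_n$, $n\in\mathbb Z$, satisfy $r_n\tau_n=q_n\tau_{n-1}+l_n\tau_{n-2}$. Consider consecutive time intervals with these lengths. On the intervals $n-2$, $n-1$ and $n$, let $(-1)^n\sigma_{n\bmod3}$ interpolate linearly the values
$$0,\qquad l_n\tau_{n-2},\qquad r_n\tau_n,\qquad0 .$$
Its slopes are $l_n$, $q_n$ and $-r_n$. Inside interval $n$ the sign vector of $\sigma$ is $(-1)^ns^n$, so these are the slopes prescribed by (3). This solution does not tend to $0$. ∎

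**Proposition 1.** *Let $M$ be a P-matrix of order $p\le3$. The following are equivalent:*

1. *$M$ is stable.*
2. *$M$ has a Lyapunov norm of the form $\sum_id_i|\sigma_i|+|c^TM^{-1}\sigma|$.*
3. *Either $p\le2$, or no normalization of $M$ with unit diagonal satisfies (H).*

*Proof.* We have seen that 2 implies 1, and 1 implies 3 by Lemma 8. Suppose that 3 holds. If there is no obstruction, Lemma 3 applies with $c=0$. Otherwise $p=3$, and Lemmas 4 to 7 give a Lyapunov norm. Each of their proofs produces one of the stated form. ∎

*Remark 1.* Take $f_i=f\geq0$ and $\beta_i=0$. Then $M$ is stable exactly when $f<3$. For $2<f<3$ it has eigenvalues with negative real part, so it is neither positive-definite nor diagonally stable. Spiralling solutions play a similar role for the three-dimensional Skorokhod problem [14].

### 4.2 Discrete-time case

**Proposition 2.** *Let $p\le3$ and let $CB$ be a stable P-matrix. There are $h^*,\rho,K>0$ with the following property. If $h\le h^*$ and $\|\xi(t)\|\le\rho\alpha$ for all $t$, then (2) is in the discrete-time sliding phase whenever $t_k\ge K\|\bar\sigma_0\|/\alpha+h$. In the nominal case, $\bar\sigma_k=0$ and $\bar u^s_k=0$ at these times.*

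*Proof.* Let $V$ be a Lyapunov norm for $CB$, with constant $\gamma$. For $h^*$ and $\rho$ small, $CB^*$ is a P-matrix and, for $\|s\|\le1$,
$$V\big((CB^*-hCB)s\big)\le\frac{\gamma h}4,\qquad V(Cp_k)\le\frac{\gamma\alpha h}4,\qquad\|(CB^*)^{-1}Cp_k\|<\alpha .$$
If $\tilde\sigma_{k+1}\ne0$, Definition 3 gives
$$V(\bar\sigma_k)\ge V(\tilde\sigma_{k+1})+\tfrac34\gamma\alpha h\ge V(\bar\sigma_{k+1})+\tfrac12\gamma\alpha h.$$
Hence $\tilde\sigma_{k+1}=0$ for some $k$ with $t_k\le2V(\bar\sigma_0)/(\gamma\alpha)$. Then $\bar\sigma_{k+1}=Cp_k$. The unique next input is $-(CB^*)^{-1}Cp_k$, and it gives $\tilde\sigma_{k+2}=0$. Induction concludes. ∎

## 5 A 4-dimensional system

Consider
$$M_4=\begin{pmatrix}1&0&0&10\\-5&4&0&0\\-204&160&1&0\\0&0&-5&2\end{pmatrix}.$$
A principal submatrix which omits one of the indices $1,3,4$ is triangular after reordering, with positive diagonal. The two other principal minors are $10202$ and $808$. So $M_4$ is a P-matrix. Rows 2 and 3 are nearly proportional: they are the two relays described in the introduction.

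### 5.1 Continuous-time case

**Lemma 9.** *$M_4$ is stable.*

*Proof.* Let $z=M_4^{-1}\sigma$. Then (3) reads $u:=\dot z\in\operatorname{Sgn}(g)$, with
$$g_1=-z_4-0.1z_1,\quad g_2=z_1-0.8z_2,\quad g_3=g_2+0.02z_1-0.005z_3,\quad g_4=z_3-0.4z_4.$$
The function $W=|g_1|+|g_2|+|g_4|+|z_3-z_2|$ is a norm. It satisfies $|z_3|\le W$, because
$$1.032z_3=g_4-0.4g_1-0.04g_2+0.032(z_3-z_2).$$
Consider a solution which does not vanish on $(0,t)$. Almost everywhere, $g_i=0$ implies $\dot g_i=0$. Now $\dot g_1=0$ forces $|u_4|<1$, $\dot g_4=0$ forces $|u_3|<1$, and either of $\dot g_2=0$, $\dot g_3=0$ forces $|u_1|<1$. So, almost everywhere, either $g_1=g_3=g_4=0$ or no $g_i$ vanishes.

In the first case $z$ and $\dot z$ lie on the same line. On this line $g_2$ and $z_3$ have the sign opposite to $z_2$. Hence $\dot z=-z/|z_2|$ and $\dot W=-W/|z_2|\le-1$.

In the second case
$$\dot W=(u_1u_2+u_3u_4-u_1u_4)-1.3+\operatorname{sgn}(z_3-z_2)(u_3-u_2).$$
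The first bracket is at most 1 if $u_2=u_3$, and is $-1$ or $3$ otherwise. Thus $\dot W\le-0.3$, except on the set $\mathcal B$ of times at which, up to a global sign,
$$g_1,g_2<0<g_3,g_4\qquad\text{and}\qquad z_3>z_2.$$
On $\mathcal B$ we have $\dot W=3.7$. It remains to bound its measure.

Let $I$ be a maximal subinterval of $(0,t)$ on which $g_1<0$; the case $g_1>0$ is symmetric. On $\mathcal B\cap I$ we have $z_1<0.8z_2<0.8z_3$. Hence
$$0<g_3<0.02z_1-0.005z_3<0.011z_3,$$
and in particular $z_1>0$. The function $g_3$ decreases on $I$, with slope $-0.225$ on $\mathcal B\cap I$. If this set is nonempty, put $t'=\inf(\mathcal B\cap I)$ and $t''=\sup I$. Then
$$|\mathcal B\cap I|\le\frac{0.011}{0.225}\,z_3(t')\le\frac{z_3(t'')+|I|}{20}.$$

If $t''<t$, then $g_1(t'')=0$. Also $g_4(t'')\le0$, since otherwise $g_1$ would be decreasing near $t''$. Using $z_1(t')\ge0$, we get
$$z_3(t'')\le0.4z_4(t'')=-0.04z_1(t'')\le0.04|I|.$$
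At most one interval has $t''=t$, and there $|z_3(t)|\le W(t)$. Summing gives $|\mathcal B|\le(1.04t+W(t))/20$. Finally, $W(t)\le W(0)-0.3t+4|\mathcal B|$ yields
$$0.8\,W(t)\le W(0)-0.092\,t.$$
Every solution therefore reaches the origin, and none leaves it. ∎

### 5.2 Discrete-time case

**Proposition 3.** *For every $p\ge4$ there are a nonempty open set $\mathcal U$ of stable P-matrices and a nonempty open set $\Omega\subset\mathbb R^p$ with the following property. For every nominal plant with $CB\in\mathcal U$, every small enough $h$ and every $\bar\sigma_0\in\alpha h\,\Omega$, the loop (2) chatters. The first component of $\bar u^s$ is a square wave with values $\pm\alpha$ and period $6h$.*

*Proof.* Direct substitution gives the following solution of (4) for $M_4$.

| $k$ | $s_k$ | $M_4s_k$ | $\sigma_k$ |
|---|---|---|---|
| 0 | | | $(-1,-2,-85.5,-3)$ |
| 1 | $(1,\frac34,-1,-1)$ | $(-9,-2,-85,3)$ | $(8,0,-0.5,-6)$ |
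| 2 | $(1,1,1,-\frac12)$ | $(-4,-1,-43,-6)$ | $(12,1,42.5,0)$ |
| 3 | $(1,1,1,1)$ | $(11,-1,-43,-3)$ | $(1,2,85.5,3)$ |

Since $\sigma_3=-\sigma_0$, it has period 6. Let $M=\operatorname{diag}(M_4,I_{p-4})$, complete this solution with zeros, and put $z^*=M^{-1}\sigma_0$.

Wherever a component of $\sigma_k$ vanishes, that of $s_k$ lies strictly inside $(-1,1)$. So the same sign pattern holds during six steps for $M'$ near $M$ and initial states $M'(z^*+\zeta)$ with $\zeta$ small. These six steps act on $\zeta$ by an affine map, which depends continuously on $M'$.

The map leaves $\zeta_1$ and $\zeta_3$ unchanged, because the first and third components of $s_k$ equal $\pm1$ and sum to zero. For $M'=M$, the vanishing components of $\sigma_k$ show that it is
$$\zeta\mapsto(\zeta_1,\tfrac54\zeta_1,\zeta_3,\tfrac52\zeta_3,0,\dots,0).$$
Fix a small $r>0$. The box $\{|\zeta_1|,|\zeta_3|\le r,\ \|\zeta\|\le3r\}$ is then invariant for all $M'$ in a neighbourhood $\mathcal U$ of $M$. By Lemmas 1 and 9, we may choose $\mathcal U$ to consist of stable P-matrices. Take for $\Omega$ a small ball around $\sigma_0$, shrinking $\mathcal U$ if necessary. To conclude, note that $CB^*/h\in\mathcal U$ for small $h$. ∎

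*Remark 2.* If $CA=0$, then $CB^*=hCB$ and the conclusion holds for every $h>0$. The periodic solution also shows that the stable P-matrix $M_4$ has no Lyapunov norm.

## 6 Chattering from fixed initial states

In Proposition 3 the initial state shrinks with $h$. To keep it fixed, we place four delaying pairs of relays in one loop. Let $a=1-\frac1{200}$, $\mu=\frac1{40}$ and $\delta\geq0$. For $z=(w_0,\dots,w_5,y_1,\dots,y_4)$ define
$$g_0=-w_5,\qquad e_j=w_{j-1}-ay_j,\qquad g_j=e_j+\delta w_{j-1}\quad(1\le j\le4),\qquad g_5=w_4-\mu w_5.$$
Let $M^\delta$ be the matrix of the map $z\mapsto-(g,e)$. It is nonsingular for $\delta>0$, and (3) then reads
$$\dot w_j\in\operatorname{Sgn}(g_j),\qquad\dot y_j\in\operatorname{Sgn}(e_j).\tag{8}$$

### 6.1 Continuous-time case

**Lemma 10.** *For every small enough $\delta>0$, the matrix $M^\delta+\nu I$ is a stable P-matrix for all small enough $\nu>0$.*

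*Proof.* A principal submatrix which omits some $w_j$ is triangular after reordering, with positive diagonal. In any other principal submatrix, eliminate the $y_j$ which are present. What remains has a positive diagonal, a corner entry $1$, and five subdiagonal entries equal to $-(1+\delta)$ or $-(1+\delta)+a/(a+\nu)$. These five entries are negative, so both terms of the determinant are positive. By Lemma 1 it remains to show that $M^\delta$ is stable.

Let $U=|g_0|+\sum_j|e_j|+|g_5|$, and consider first (8) with $\delta=0$. As in Lemma 9, almost everywhere the six terms of $U$ are either all zero or all nonzero. In the latter case
$$\dot U=-\dot w_0\dot w_5+\sum_{j=1}^5\dot w_j\dot w_{j-1}-4a-\mu\le4-4a-\mu=-\tfrac1{200},$$
since the first six terms are signs with product $-1$.

Now fix $\kappa>0$. For $\delta$ small, every solution with $\|z\|\le R$ on $[t',t]$ satisfies
$$U(t)\le\max\Big(U(t')-\frac{t-t'}{200},\,0\Big)+\kappa R.\tag{9}$$
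Indeed, scaling reduces to $R=1$, and it suffices to treat intervals of length at most $200\max_{\|z\|\le1}U$. On those, (9) follows by compactness as $\delta\to0$, as in Lemma 1.

Put $q_j=w_j-y_j$ and $r_j=w_j+e_j/a$, so that $w_{j-1}=a(r_j-q_j)$. For $\delta>0$, the monotonicity of $\operatorname{Sgn}$ gives $w_{j-1}\dot q_j\ge0$. Hence $|q_j|$ does not increase while $|q_j|>|r_j|$. Starting from $|w_4|,|w_5|\le U$ and going from $j=4$ down to $j=1$, we obtain
$$\sup_{[0,t]}\|z\|\le K\big(\|z(0)\|+\sup_{[0,t]}U\big),$$
with $K$ independent of $\delta$. If $K\kappa<1$, (9) shows that all solutions are bounded.

We claim that $\limsup|q_j|\le\limsup|r_j|$. Otherwise, for large times, $q_j$ is monotone and $w_{j-1}$ stays away from zero, say $w_{j-1}\ge c>0$. Then $\dot q_j=2$ whenever $-\delta c<e_j<0$. Since $q_j$ is bounded and $e_j$ is Lipschitz, $e_j$ crosses this strip finitely many times. So eventually either $e_j<0$ forever or $g_j>0$ forever. This makes $y_j$ or $w_j$ unbounded, which proves the claim.

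The same induction now gives $\limsup\|z\|\le K'\limsup U$, with $K'$ independent of $\delta$. By (9), $\limsup U\le\kappa\limsup\|z\|$. Choosing also $K'\kappa<1$, we get $z\to0$. ∎

### 6.2 Discrete-time case

Fix $\delta<1$ as in Lemma 10, and let $\eta=\min(\delta,1-a)/5$. Let $p\ge10$, and let $M$ be a P-matrix within distance $\eta$ of $\operatorname{diag}(M^\delta,I_{p-10})$. For a solution of (4), write $-(g(k),e(k))$ for the first ten components of $\sigma_k$.

**Lemma 11.** *There is $K$, independent of $M$, such that every solution of (4) with $|g_0(0)|\ge K(1+\max_{j\ge1}|g_j(0)|)$ chatters.*

*Proof.* Let $\Delta$ denote the increment from $k-1$ to $k$. Up to errors of size at most $\eta$,
$$\Delta g_0=-u_5,\quad\Delta e_j=u_{j-1}-a\hat u_j,\quad\Delta g_j=(1+\delta)u_{j-1}-a\hat u_j,\quad\Delta g_5=u_4-\mu u_5,\tag{10}$$
with $u_j\in\operatorname{Sgn}(g_j(k))$ and $\hat u_j\in\operatorname{Sgn}(e_j(k))$.

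By symmetry, let $g_0(0)>0$. All increments are bounded, and for $1\le j\le5$, $g_j$ increases by at least a fixed amount at each step where $g_{j-1}>0$. So, for $K$ large, $g_1,\dots,g_5$ become positive in turn while $g_0\ge16$ still holds. Restart the time at a step where this is achieved.

Suppose that the solution reaches $0$. By uniqueness it stays there. For $i=6n+j$ with $0\le j\le5$, put $G_i=(-1)^ng_j$ and $S_i=(-1)^nu_j$. Let $k_{-6}=\dots=k_{-1}=0$. For $i\ge0$, let $k_i$ be the first $k>k_{i-6}$ with $G_i(k)\le0$. These times are finite, $G_i(k_{i-6})\ge0$, and $k_i=k_{i-6}+1$ for large $i$. Put
$$\ell_i=k_i-k_{i-1},\qquad L_i=k_{i-1}-k_{i-6}=\ell_{i-1}+\dots+\ell_{i-5}.$$

*Order of the switchings.* For $i\ge1$, if $\ell_{i-6}\ge0$, then $S_{i-1}=1$ at all steps strictly between $k_{i-6}$ and $k_{i-1}$. By (10), $G_i$ increases at these steps, so $\ell_i\ge0$. By induction all $\ell_i$ are nonnegative.

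*The indices $j=0,5$.* Let $i\ge1$. At each of those steps $G_i$ gains at least $1-\mu-\eta$. Afterwards it loses at most $1+\mu+\eta$ per step. The ratio of these numbers exceeds $15/16$, so $\ell_i+1\ge\frac{15}{16}(L_i-1)$. Since $\ell_i$ is an integer,
$$\ell_i\ge\min(L_i,16)-2.\tag{11}$$

*The indices $1\le j\le4$.* Put $E_i=(-1)^ne_j$ and $b_i=G_i-E_i$. Suppose that $L_i\ge4$ and $\ell_i=0$, and write $k=k_i$. Then $S_{i-1}=1$ at steps $k-3$, $k-2$ and $k-1$. If $E_i(k-3)<0$, adding the last four increments gives
$$G_i(k)\ge(1+\delta+a)+2(1+\delta-a)-(1+\delta+a)-4\eta>0,$$
which is false. So $E_i(k-3)\geq0$, and $E_i(k-1)\ge2(1-a-\eta)$. A step ending with $E_i<0$ lowers $E_i$ by at most $1-a+\eta$. Hence $E_i(k)\ge0$, and $b_i(k_i)\le0$.

Suppose also that $L_{i+6}\ge4$ and $\ell_{i+6}=0$. Then $b_{i+6}=-b_i$ is nonnegative at $k_i$ and nonpositive at $k_{i+6}$. But by (10) it grows between these times by at least $\delta(L_{i+6}-2)-2\eta L_{i+6}>0$. This contradiction shows that
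$$L_i,L_{i+6}\ge4\quad\Longrightarrow\quad\ell_i+\ell_{i+6}\ge1.\tag{12}$$

*Balance over a period.* Put $Q_n=\ell_{6n}$ and $D_n=\ell_{6n+1}+\dots+\ell_{6n+4}$. We have $L_{6n+5}=Q_n+D_n$ and $L_{6n+6}=D_n+\ell_{6n+5}$. Applying (11) twice gives
$$Q_{n+1}\ge\min(Q_n+2D_n-4,\,12).$$
Suppose that $Q_n\ge8$. Then $Q_{n+1}\ge4$. Since $L_{6n+j}\ge Q_n$ for $1\le j\le4$, and likewise for $n+1$, (12) gives $D_n+D_{n+1}\ge4$. Therefore
$$Q_{n+2}\ge\min(Q_n+2D_n+2D_{n+1}-8,\,8)=8.$$
As $g_0(0)\ge16$, we have $Q_0\ge8$. So $Q_n\ge8$ for all even $n$, which contradicts $k_i=k_{i-6}+1$ for large $i$. ∎

**Proposition 4.** *For every $p\ge10$ and $\varepsilon\in(0,1)$ there is a nonempty open set $\mathcal U$ of stable P-matrices with the following property. For every nominal plant with $CB\in\mathcal U$, there is $h^*>0$ such that the loop (2) chatters whenever*
$$|(\bar\sigma_0)_1|\ge\varepsilon\|\bar\sigma_0\|\qquad\text{and}\qquad0<h\le\min(h^*,\|\bar\sigma_0\|/\alpha).$$

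*Proof.* By Lemmas 1 and 10, Lemma 11 applies to a nonempty open set of stable P-matrices. Multiply their first row by $\varepsilon/(2K)$ to obtain $\mathcal U$. Choose $h^*$ such that $CB^*/h\in\mathcal U$ for $h\le h^*$.

The hypotheses give $\|\sigma_0\|\ge1$. Undoing the row scaling, we find
$$|g_0(0)|\ge2K\|\sigma_0\|\ge K\big(1+\max_{j\ge1}|g_j(0)|\big),$$
and Lemma 11 concludes. ∎

*Remark 3.* For these initial states, the continuous-time input $u^s$ is zero after a finite time. By Lemma 2, the variation of $\bar u^s$ per unit time is at least of order $1/h$ in the long run. This is the order usually associated with the explicit discretization.

## 7 Conclusion

With at most three inputs, the positive-definiteness assumed in [4] can be replaced, for small timesteps, by the P-property together with continuous-time stability. Stability is then decided by finitely many linear feasibility problems, and a polyhedral norm serves as a Lyapunov function for both loops. From four inputs on, these two hypotheses do not exclude permanent chattering, even without perturbation.

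The negative results concern the scheme (2). They do not apply to a controller redesigned with the factor $(CB^*)^{-1}$. Two points are not settled here: the largest perturbation bound admissible in Proposition 2, and whether Proposition 4 holds for $4\le p\le9$.
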